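# A Randomized Line Search along the Unmodified Newton Direction and Its Convergence without an Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a suitably scaled norm, trust-region and cubic regularization methods reduce to a line search along the Newton direction, reversed when it points uphill. The known analysis requires this direction to stay uniformly away from orthogonality with the gradient at every iteration. We show that the requirement can be dropped for every real analytic function with a bounded level set, however indefinite or degenerate its Hessian. It suffices to backtrack from a trial step that is multiplied by a random factor, which may be arbitrarily close to one. If the first Newton direction exists and is not orthogonal to the gradient, then almost surely the method never breaks down, and the gradient tends to zero along a set of iterations of density one. The expected cost of reaching an $\epsilon$-stationary point is polynomial in $1/\epsilon$, and the initial angle enters only through an additive logarithm. Under a mild further condition, the whole sequence of gradients tends to zero. Examples show that analyticity, boundedness and randomization are each needed.

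## 1 Introduction

Consider the unconstrained minimization of a smooth nonconvex function $f$. The simplest way to globalize Newton's method is to solve the Newton system once, orient the solution downhill, and backtrack. This procedure has long been regarded as unsafe, because the Newton direction can be orthogonal to the gradient at a nonstationary point. In Powell's example $x^4+xy+(1+y)^2$, no step of either sign along the Newton direction at the origin decreases the function [4, Section 3.1]. Failure can also occur in the limit. Byrd, Marazzi and Nocedal [2] studied attraction to singular nonstationary points, and Mascarenhas [12, 13] and Jarre and Toint [10] constructed minimization problems on which line-search Newton methods fail.

Globally convergent methods for nonconvex problems therefore modify the Hessian or use additional directions [6, 14, 16, 17]. Global rates for the unmodified direction are known under convexity and self-concordance-type conditions [8]. Closest to our setting, Bergou, Diouane and Gratton [1] showed that an iteration dependent norm turns the trust-region (TR) and adaptive cubic regularization (ARC) methods into line searches along the signed Newton direction, called LS-TR and LS-ARC. Their analysis assumes that the gradient $g_k$ and the Newton direction $s_k$ satisfy

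$$|g_k^\top s_k|\ge \epsilon_d\|g_k\|\|s_k\|\qquad\text{for all }k, \tag{1}$$

and they resort to another method when (1) fails. Their second-order complexity bound grows like $\epsilon_d^{-9/2}$. Yet they report that violations are infrequent, and that values of $\epsilon_d$ from $10^{-1}$ to $10^{-12}$ give nearly the same results.

This raises a question. *Can the signed Newton line search get away from orthogonality by itself, with no angle test and no fallback?*

We prove that it can when $f$ is real analytic and the first trial step is multiplied by a random scalar. Condition (1) is replaced by the single requirement $g_0^\top s_0\neq0$. No convexity is assumed, and the Hessian may change inertia or drop rank inside the level set. For a polynomial of degree $\nu$, the expected number of evaluations needed to reach $\|g_k\|\le\epsilon$ is $\mathcal O(\epsilon^{-\nu})$. This exponent is larger than those of safeguarded methods, and we do not claim that it is sharp. To our knowledge, no convergence guarantee was previously available for the unmodified direction on this class of functions.

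Random step sizes were used by Sumi [15], who proved that Newton's method with sufficiently large random complex relaxation almost surely finds a root of a polynomial in one complex variable. Huynh and Engquist [9] proved almost sure convergence of a randomized Newton iteration on the torus by a recurrence argument. Our method is monotone and never leaves the Newton line, and the proof is of a different kind. An identity for the Taylor coefficients of $f$ along that line shows that heavy backtracking forces one of finitely many analytic functions to grow by a large factor. These functions are bounded, and a random step rarely makes them much smaller. Heavy backtracking is therefore rare.

Section 2 states the algorithm. Section 3 proves the identity and an estimate for analytic functions on lines. Section 4 contains the complexity analysis, and Section 5 treats the whole sequence of iterates. Section 6 gives examples on the hypotheses, and Section 7 concludes.

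## 2 A Line-Search Framework without an Angle Test

### 2.1 The Newton Line

We write $g=\nabla f$ and $H=\nabla^2f$, and a subscript $k$ denotes evaluation at the iterate $x_k$. Norms are Euclidean.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is real analytic, and $x_0$ lies in a bounded level set $\Omega=\{x: f(x)\le \bar f\}$.

Let $f_{\rm low}=\min f$, and let $L$ bound $\|H\|$ on the convex hull of $\Omega$. With $\operatorname{adj}$ denoting the adjugate, define

$$D=\det H,\qquad N=-\operatorname{adj}(H)\,g,\qquad A=g^\top N .$$

These functions are analytic on all of $\mathbb R^n$, and

$$HN=-Dg. \tag{2}$$

Where $D\ne0$, the Newton direction is $s=N/D$ and its slope is $g^\top s=A/D$. We call $x$ *regular* if $A(x)D(x)\neq0$.

**Assumption 2.2.** The point $x_0$ is regular.

Under Assumption 2.1, almost every point is regular. Indeed, take a closed ball that contains $\Omega$ in its interior. For small $\mu>0$, the minimum of $f(x)-\mu\|x\|^2$ over the ball is attained in the interior, at a point where $H\succ0$. Nearby points with $g\ne0$ are regular, so the analytic function $AD$ is not identically zero.

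### 2.2 A Randomized LS Algorithm

Let $m_k^Q(p)=f(x_k)+g_k^\top p+\frac12p^\top H_kp$. A step size $t$ is accepted when it passes the usual ratio test

$$f(x_k)-f(x_k+ts_k)\ \ge\ \eta\,\big(f(x_k)-m_k^Q(ts_k)\big). \tag{3}$$

> **Algorithm 1 (RLS).**
>
> **Data:** $x_0$, constants $\eta,\tau\in(0,1)$, a radius $\Delta>0$ and a width $w\in(0,\frac12]$.
>
> **For** $k=0,1,\dots$
> 1. Solve $H_ks_k=-g_k$.
> 2. Draw $u_k$ uniformly in $[1-w,1]$, independently of the past, and set
> $t=-\operatorname{sgn}(g_k^\top s_k)\,u_k\min\{1,\Delta/\|s_k\|\}$.
> 3. While (3) fails, replace $t$ by $\tau t$.
> 4. Set $t_k=t$ and $x_{k+1}=x_k+t_ks_k$.

RLS is obtained from LS-TR [1] by removing the angle test, the comparison with the Cauchy step and the fallback. In addition, the radius is reset at each iteration, $|t|$ is capped by one for both signs, and the factor $u_k$ is inserted.

Every trial value satisfies $|t|\le1$ and $tg_k^\top s_k<0$, so

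$$f(x_k)-m_k^Q(ts_k)=(1-t/2)\,|tg_k^\top s_k|\ \ge\ \tfrac12|tg_k^\top s_k|. \tag{4}$$

At a regular point the backtracking thus terminates and $f$ decreases strictly. We let $b_k$ be the number of reductions in Step 3, and set

$$r_k=\|x_{k+1}-x_k\|=u_k\tau^{b_k}\min\{\|s_k\|,\Delta\},\qquad \theta_k=t_k/D(x_k). \tag{5}$$

Then $x_{k+1}=x_k+\theta_kN(x_k)$.

From now on, $\mathcal F_k$ is the $\sigma$-algebra generated by $u_0,\dots,u_{k-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $f$, $\Omega$, $\eta$, $\tau$, $\Delta$ and $w$, but not on $x_0$, $k$ or $\epsilon$.

## 3 On the Taylor Expansion along the Newton Line

For an analytic function $P$, define $E_jP(x)=\frac1{j!}\nabla^jP(x)[N(x)]^j$. This function is again analytic, and for small $\theta$,

$$P(x+\theta N(x))=\sum_{j\ge0}\theta^jE_jP(x).$$

In particular $E_1f=A$, and the Leibniz rule $E_j(PQ)=\sum_{i=0}^jE_iP\,E_{j-i}Q$ holds.

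A *word* is a composition $W=E_{j_1}\cdots E_{j_a}$ with positive indices. Its *weight* is $|W|=j_1+\dots+j_a$. The identity operator is the word of weight zero.

The next theorem says that all higher Taylor coefficients of $f$ along the Newton line are determined by the way $A$ and $D$ vary along Newton lines.

**Theorem 3.1.** *For every $j\ge2$, the function $E_jf$ is a finite linear combination, with rational coefficients independent of $f$ and $n$, of products*

$$(W_0A)(W_1D)\cdots(W_lD)\qquad\text{with}\quad l\ge1,\quad \sum_{i=0}^l\big(|W_i|+1\big)=j. \tag{6}$$

**Proof.** By the implicit function theorem, the equation $X+\theta N(X)=y$ has a local analytic solution $X=X(y,\theta)$ with $X(y,0)=y$. Thus $X$ runs through points whose Newton lines pass through the fixed point $y$.

For analytic $P$, write $P(X(y,\theta))=\sum_i\theta^i\bar E_iP(y)$. Substituting $y=x+\theta N(x)$ turns the left-hand side into $P(x)$. Hence $\bar E_0$ is the identity, and

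$$\bar E_i=-\sum_{a=1}^iE_a\bar E_{i-a}\qquad(i\ge1).$$

By induction, $\bar E_i$ is an integer combination of words of weight $i$.

Now consider the linearization error

$$G(y,\theta)=f(y)-f(X)-g(X)^\top(y-X)=f(y)-f(X)-\theta A(X).$$

Differentiating the first expression with $y$ fixed, and using (2), gives

$$\partial_\theta G=-\theta\,(\partial_\theta X)^\top H(X)N(X)=\theta D(X)\,\partial_\theta[f(X)].$$

The second expression gives $\partial_\theta[f(X)]=-\partial_\theta G-\partial_\theta[\theta A(X)]$. Eliminating $\partial_\theta[f(X)]$, we obtain

$$\partial_\theta G=-\frac{\theta D(X)}{1+\theta D(X)}\,\partial_\theta[\theta A(X)]=\sum_{l\ge1}\big(-\theta D(X)\big)^l\,\partial_\theta[\theta A(X)].$$

Expand $A(X)$ and $D(X)$ with the operators $\bar E_i$, and integrate from $G(y,0)=0$. This yields $G=\sum_{j\ge2}\theta^jG_j(y)$, where $G_j$ is a rational combination of products (6).

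Finally,

$$f(x+\theta N(x))-f(x)-\theta A(x)=G(x+\theta N(x),\theta),$$

so $E_jf=\sum_{i=2}^jE_{j-i}G_i$. The Leibniz rule puts each term in the required form. ∎

The first two cases are $E_2f=-\frac12AD$ and $E_3f=\frac16(D\,E_1A-A\,E_1D+2AD^2)$. What matters below is that every product contains a factor built from $A$ and at least one factor built from $D$.

We also need analytic functions to behave like polynomials on segments, uniformly over the compact set $Z=\Omega\times\{d:\|d\|=1\}$. Statements of this type are standard in the theory of Bautin ideals and Bernstein inequalities [5]. We include a proof of the form we use.

**Lemma 3.1.** *Let $\psi(x,d,r)$ be real analytic on $\mathbb R^n\times\mathbb R^n\times\mathbb R$, with Taylor coefficients $c_j(x,d)$ in $r$ at $r=0$. There are an integer $M$ and a constant $C_\psi$ such that the following hold for every $(x,d)\in Z$.*

*i) For $0\le r\le\Delta$, one has $|\psi(x,d,r)|\le C_\psi\sum_{j=0}^M|c_j|r^j$.*

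*ii) There are at most $M$ complex numbers $\zeta_i$, depending on $(x,d)$, such that for all $j\ge0$ and $0<r\le\Delta$,*

$$|\psi(x,d,r)|\ \ge\ C_\psi^{-j-1}\,|c_j|r^j\prod_i\frac{|r-\zeta_i|}{r+|\zeta_i|}.$$

**Proof.** Write $z=(x,d)$ and $\psi_z=\psi(z,\cdot)$. Both claims are trivial when $\psi_z\equiv0$, so we ignore such $z$. We first show that there are $M$, $C$ and $\rho\in(0,\Delta]$, independent of $z$, such that

$$\psi_z=\pi h,\qquad \deg\pi\le M,\qquad C^{-1}\le|h|\le C \tag{7}$$

on the complex $\rho$-neighborhood of $[0,\Delta]$, with $\pi$ a polynomial and $h$ holomorphic. By compactness, it suffices to do this for $z$ near a fixed $z_0\in Z$.

Fix $\bar r\in[0,\Delta]$ and expand $\psi=\sum_j a_j(z)(r-\bar r)^j$. The ring of holomorphic germs at $(z_0,\bar r)$ is local and Noetherian. Let $\mathfrak m$ be its maximal ideal. The ideal $I$ generated by all the $a_j$ is generated by finitely many of them, say $a_0,\dots,a_l$. We have $\psi\in I+\mathfrak m^i$ for every $i$, and Krull's intersection theorem states that $\bigcap_i(I+\mathfrak m^i)=I$. Hence $\psi\in I$. Consequently, there is an open disc $B$ centered at $\bar r$ such that

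$$\sup_B|\psi_z|\le C\max_{j\le l}|a_j(z)|\qquad\text{for $z$ near $z_0$.}$$

The functions $\psi_z/\sup_B|\psi_z|$ therefore form a normal family in $B$ with no identically zero limit. It follows that $\sup_B|\psi_z|\le C_{B'}\sup_{B'}|\psi_z|$ for every nonempty open $B'\subset B$, since otherwise some limit would vanish on $B'$.

Cover $[0,\Delta]$ by finitely many such discs, and let $U$ be their union. Passing through overlaps shows that the suprema of $|\psi_z|$ on these discs are uniformly comparable. So the functions $\psi_z/\sup_U|\psi_z|$, for $z$ near $z_0$, have a compact closure $\mathcal K$ for locally uniform convergence in $U$, and $0\notin\mathcal K$.

Given $\phi\in\mathcal K$, choose a closed rectangle $R\subset U$ that contains $[0,\Delta]$ in its interior and has no zero of $\phi$ on its boundary. By Hurwitz's theorem, all functions close to $\phi$ have the same number of zeros in $R$, and these zeros stay away from $\partial R$. Divide such a function by the monic polynomial with those zeros. The quotient has no zero in $R$, and its modulus is uniformly bounded above and below on $\partial R$. By the maximum principle, the same bounds hold in $R$. A finite cover of $\mathcal K$ now gives (7), with the normalizing constant absorbed into $\pi$.

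Write $\pi(r)=\sum_i\pi_ir^i=\gamma\prod_i(r-\zeta_i)$. By Cauchy's estimates, the $i$-th Taylor coefficients of $h$ and $1/h$ at $0$ have modulus at most $C\rho^{-i}$. From $\pi=\psi_z/h$ we get

$$|\pi_i|r^i\le C(\Delta/\rho)^i\sum_{j\le i}|c_j|r^j,$$

which proves i). From $\psi_z=\pi h$ we get

$$|c_j|r^j\le C(\Delta/\rho)^j\sum_i|\pi_i|r^i\le C(\Delta/\rho)^j|\gamma|\prod_i(r+|\zeta_i|).$$

Since $|\psi_z(r)|\ge C^{-1}|\gamma|\prod_i|r-\zeta_i|$, this proves ii). ∎

If $\psi$ is a polynomial in $r$ of degree at most $M$, the lemma holds with $C_\psi=1$, the $\zeta_i$ being its roots.

## 4 Complexity Analysis of the RLS Algorithm

Assumptions 2.1 and 2.2 hold throughout this section. Since $\Omega$ is bounded, $f$ is not constant on any line that meets $\Omega$. By analyticity and the compactness of $Z$, there is a smallest integer $q$ such that

$$\max_{1\le j\le q}\big|\nabla^jf(x)[d]^j\big|\ge c\qquad\text{for all }(x,d)\in Z. \tag{8}$$

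We have $q\ge2$ because $\Omega$ contains a minimizer, and $q\le\deg f$ when $f$ is a polynomial.

Apply Lemma 3.1 to $f(x+rd)$ minus its second-order Taylor polynomial in $r$, and fix any integer $\nu\ge\max\{M,q,3\}$. Every trial step $ts_k=\theta N(x_k)$ then satisfies

$$\big|f(x_k+ts_k)-m_k^Q(ts_k)\big|\le C\sum_{j=3}^\nu|\theta^jE_jf(x_k)|. \tag{9}$$

Let $\mathcal P$ be the finite family of functions $WA$ and $WD$ with $|W|<\nu$. For regular $x_k$, let $\xi_k$ be the least number in $[0,\infty]$ such that

$$|P(x_{k+1})|\ge e^{-\xi_k}|\theta_k^jE_jP(x_k)|\qquad(P\in\mathcal P,\ 0\le j\le\nu), \tag{10}$$

$$f(x_k)-f(x_{k+1})\ge e^{-\xi_k}|\theta_k^jE_jf(x_k)|\qquad(1\le j\le\nu). \tag{11}$$

Thus $\xi_k$ measures the cancellation among Taylor terms at the accepted step. The randomization keeps it small.

**Lemma 4.1.** *Almost surely every iterate is regular, and $\mathbb P(\xi_k>y\mid\mathcal F_k)\le Ce^{-cy}$ for all $k$ and $y\ge0$. In particular, $\mathbb E[\xi_k\mid\mathcal F_k]\le\kappa$ for some constant $\kappa>0$.*

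**Proof.** Suppose that $x_k$ is regular, and condition on $\mathcal F_k$. The unit search direction $d$ and the number $\ell=\min\{\|s_k\|,\Delta\}$ are then fixed.

Apply Lemma 3.1 ii) to $P(x+rd)$ for each $P\in\mathcal P$, and to $f(x+rd)-f(x)$. At $x=x_k$ and $r=r_k$, the Taylor terms $c_jr^j$ are those on the right of (10) and (11). Hence

$$\xi_k\le C+\sum_\zeta\log\frac{r_k+|\zeta|}{|r_k-\zeta|}, \tag{12}$$

where the sum runs over a bounded number of points $\zeta$ that do not depend on $u_k$.

A point $\zeta=0$ contributes nothing. For $\zeta\ne0$, let $\delta$ be the distance from $\log u_k$ to the progression $\log(|\zeta|/\ell)+\mathbb Z\log\tau$. By (5), we have $|\log(r_k/|\zeta|)|\ge\delta$, whatever the value of $b_k$. Therefore

$$\frac{|r_k-\zeta|}{r_k+|\zeta|}\ge\frac{\big|r_k-|\zeta|\big|}{r_k+|\zeta|}\ge\tanh(\delta/2).$$

The variable $\log u_k$ has density at most $1/w$ on an interval of length at most $\log 2$. So $\mathbb P(\delta\le a\mid\mathcal F_k)\le Ca$ for all $a>0$. Each term of (12) thus exceeds $y$ with probability at most $Ce^{-y}$, where $C$ depends only on $\tau$ and $w$. A union bound gives the tail estimate.

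In particular, $\xi_k$ is almost surely finite. Taking $j=0$ and $P\in\{A,D\}$ in (10) shows that $x_{k+1}$ is regular, and induction completes the proof. ∎

We next introduce a potential. For $P\in\{A,D\}$ and $0\le i<\nu$, set

$$V_i^P=\max_{|W|\le i}|D|^{\,i-|W|}\,|WP|,\qquad \Phi=C_0-\sum_{P\in\{A,D\}}\sum_{i=0}^{\nu-1}\log V_i^P .$$

The functions $V_i^P$ are bounded on $\Omega$, so we can choose $C_0$ such that $\Phi\ge0$ on $\Omega$. Since $V_i^P\ge|D|^i|P|$, at regular points of $\Omega$ we have

$$0\le\Phi\le C_0-\nu^2\log|D|-\nu\log|A|. \tag{13}$$

Define

$$J_k=\Phi(x_k)-\Phi(x_{k+1})+2\nu^2\xi_k .$$

**Lemma 4.2.** *One has $J_k\ge0$, and*

$$|\theta_k^jE_jf(x_k)|\le C_\nu\, e^{\nu J_k}\,t_k^2\,|g_k^\top s_k|\qquad(2\le j\le\nu), \tag{14}$$

*where $C_\nu$ depends only on $\nu$.*

**Proof.** We drop the index $k$ and write $x_+=x_{k+1}$. Each expression in the maximum defining $V_i^P$ is a product of at most $\nu$ moduli of members of $\mathcal P$. By (10) with $j=0$, the $2\nu$ numbers

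$$\log\frac{V_i^P(x_+)}{V_i^P(x)}+\nu\xi$$

are nonnegative. Their sum is $J$. Hence $J\ge0$ and each of them is at most $J$, which gives

$$e^\xi\, V_i^P(x_+)\le e^J\,V_i^P(x). \tag{15}$$

We claim that

$$|\theta|^iV_i^P(x)\le e^{iJ}|P(x)|\qquad(0\le i<\nu). \tag{16}$$

For $i=0$ this is an equality. Let $i\ge1$ and assume the claim for smaller indices. The number $V_i^P$ is the largest of $|D|V_{i-1}^P$ and the numbers $|WP|$ with $|W|=i$. Since $|\theta D(x)|=|t|\le1$, the first of these satisfies

$$|\theta|^i|D(x)|\,V_{i-1}^P(x)\le e^{(i-1)J}|P(x)|.$$

A word of weight $i$ has the form $W=E_aW'$ with $a\ge1$ and $|W'|=i-a$. Apply (10) to $W'P$, then (15), then the induction hypothesis:

$$|\theta|^i|WP(x)|\le|\theta|^{i-a}e^\xi\,|W'P(x_+)|\le|\theta|^{i-a}e^J\,V_{i-a}^P(x)\le e^{iJ}|P(x)|.$$

This proves (16).

By (16), each product (6), evaluated at $x$ and multiplied by $\theta^j$, has modulus at most

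$$e^{\nu J}\,|\theta A(x)|\,|\theta D(x)|^l=e^{\nu J}\,|tg^\top s|\,|t|^l .$$

Since $l\ge1$ and $|t|\le1$, Theorem 3.1 yields (14). ∎

**Lemma 4.3.** *Let $Y_k=\xi_k+\nu qJ_k\ge0$. Then*

$$\tau^{b_k}\ge c\,e^{-\nu J_k}, \tag{17}$$

$$f(x_k)-f(x_{k+1})\ge c\,e^{-\xi_k}r_k^q,\qquad f(x_k)-f(x_{k+1})\ge c\,e^{-Y_k}\|g_k\|^q. \tag{18}$$

**Proof.** Inequality (17) is clear if $b_k=0$. Otherwise $t=t_k/\tau$ was rejected. By (3), (4), (9) and (14),

$$\frac{1-\eta}{2\tau}\,|t_kg_k^\top s_k|<f(x_k+ts_k)-m_k^Q(ts_k)\le C\sum_{j=3}^\nu\tau^{-j}|\theta_k^jE_jf(x_k)|\le Ce^{\nu J_k}t_k^2\,|g_k^\top s_k|.$$

The slope $|g_k^\top s_k|$ cancels, however small it is. We obtain $\tau^{b_k}\ge|t_k|\ge ce^{-\nu J_k}$.

The first inequality in (18) follows from (8), (11) and $r_k\le\Delta$. Next, $\|s_k\|\ge\|g_k\|/L$ and $g$ is bounded on $\Omega$, so (5) and (17) give $r_k\ge ce^{-\nu J_k}\|g_k\|$. This yields the second inequality. ∎

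We can now prove the main result. Let $T_\epsilon=\min\{k:\|g_k\|\le\epsilon\}$ and $\log^+=\max\{0,\log\}$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Then RLS is almost surely well defined for all $k$, and it has the following properties.*

*i) For every $\epsilon>0$,*

$$\mathbb E[T_\epsilon]\le C\left(\frac{f(x_0)-f_{\rm low}}{\epsilon^{q}}+1+\log^+\frac1{|\det H_0|}+\log^+\frac1{|g_0^\top s_0|}\right).$$

*The expected number of function evaluations up to iteration $T_\epsilon$ satisfies a bound of the same form.*

*ii) Almost surely, for every $\epsilon>0$,*

$$\lim_{K\to\infty}\frac1K\,\#\{k<K:\|g_k\|>\epsilon\}=0 .$$

*In particular, $\liminf\|g_k\|=0$ and $f(x_k)$ decreases to a critical value of $f$.*

*iii) If $f$ is a polynomial, then almost surely $\limsup_K\frac1K\sum_{k<K}b_k\le C_*n$, where $C_*$ depends only on $\deg f$, $\eta$, $\tau$ and $w$.*

**Proof.** The first assertion is Lemma 4.1. Put $\lambda=1+2\nu^3q$ and $\Lambda=\lambda\kappa$. By definition,

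$$Y_k=\nu q\big(\Phi(x_k)-\Phi(x_{k+1})\big)+\lambda\xi_k. \tag{19}$$

i) Let $S=\min\{T_\epsilon,K\}$. The event $\{k<S\}$ belongs to $\mathcal F_k$. Summing (19) and using $\Phi\ge0$ therefore gives

$$\mathbb E\sum_{k<S}Y_k\le\nu q\,\Phi(x_0)+\Lambda\,\mathbb E[S]. \tag{20}$$

By convexity, $e^{-Y}\ge e^{-\Lambda}(1+\Lambda-Y)$ for all real $Y$. Summing (18) over $k<S$, we obtain

$$f(x_0)-f_{\rm low}\ge c\,\epsilon^q\,\mathbb E\sum_{k<S}e^{-Y_k}\ge c\,\epsilon^qe^{-\Lambda}\big(\mathbb E[S]-\nu q\,\Phi(x_0)\big).$$

Let $K\to\infty$, and bound $\Phi(x_0)$ by (13) with $A(x_0)=\det(H_0)\,g_0^\top s_0$. This proves the bound on $\mathbb E[T_\epsilon]$. By (17), iteration $k$ uses $b_k+1\le C(1+Y_k)$ function evaluations, so (20) bounds their expected total as well.

ii) The martingale differences $\xi_k-\mathbb E[\xi_k\mid\mathcal F_k]$ have uniformly bounded second moments. Their averages therefore tend to zero almost surely [7, Chapter 2]. With (19), this gives

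$$\limsup_{K\to\infty}\frac1K\sum_{k<K}Y_k\le\Lambda\qquad\text{almost surely.} \tag{21}$$

Since $f(x_k)-f(x_{k+1})\to0$, inequality (18) shows that $Y_k\to\infty$ along the indices with $\|g_k\|>\epsilon$, if there are infinitely many. As $Y_k\ge0$, (21) forces these indices to have density zero. By compactness, some limit point of the iterates is stationary, and $f(x_k)$ converges to the value of $f$ there.

iii) Take $\nu=\max\{\deg f,3\}$. Then (9) holds with $C=1$, so the constant in (17) depends only on $\nu$, $\eta$ and $\tau$. For fixed $\nu$, the family $\mathcal P$ has a bounded number of members, each of degree $\mathcal O(n)$. Hence (12) holds with $C=0$ and with $\mathcal O(n)$ terms, and we may take $\kappa=\mathcal O(n)$. The claim follows from (17) and (21). ∎

The proof applies equally to the Armijo condition. One uses the first-order Taylor remainder in (9), whose additional term $j=2$ is covered by (14).

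Fast local convergence can also be retained. Lemma 4.1 is unchanged if the width at iteration $k$ is any function of $x_k$ with values in $[w,\frac12]$. With the choice $w_k=\min\{\frac12,\|g_k\|\}$, the width is bounded below before $T_\epsilon$. So $\mathbb E[T_\epsilon]$ is still finite for every $\epsilon$, with constants that now depend on $\epsilon$. Near a minimizer with positive definite Hessian, the first trial is accepted and $t_k=1-\mathcal O(\|g_k\|)$, so convergence is quadratic.

## 5 Convergence of the Whole Sequence

We return to a fixed width $w$. Theorem 4.1 leaves room for rare iterations with a large gradient. The following condition excludes them.

**Assumption 5.1.** Every line that meets $\Omega$ contains a regular point, possibly outside $\Omega$.

This holds whenever the Hessian is positive definite outside some bounded set. For example, it holds for $\|x\|^{2a}$ plus any polynomial of degree less than $2a$, where $a$ is a positive integer.

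**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and 5.1 hold. Then $g_k\to0$ almost surely. If, in addition, the Hessian is nonsingular at the stationary points in $\Omega$, then $x_k$ converges almost surely to one of them.*

**Proof.** *Step 1: a bound on the potential.* Neither $A$ nor $D$ vanishes identically on a line that meets $\Omega$. Arguing as for (8), we may take $\nu$ so large that $\max_{0\le j\le\nu}|\nabla^jP(x)[d]^j|\ge c$ on $Z$ for $P\in\{A,D\}$. Then (10) gives

$$|P(x_k)|\ge c\,e^{-\xi_{k-1}}r_{k-1}^\nu\qquad(P\in\{A,D\}).$$

By Lemma 4.1 and the Borel–Cantelli lemma, almost surely $\xi_{k-1}\le C\log k$ for large $k$. In view of (13), there is a deterministic constant $C_1$ such that almost surely, for large $k$,

$$r_{k-1}\ge k^{-2}\quad\Longrightarrow\quad\Phi(x_k)\le C_1\log k. \tag{22}$$

*Step 2: a rate for the function values.* Fix a sample path that satisfies (21). Let $f_\infty=\lim f(x_k)$ and $\delta_k=f(x_k)-f_\infty>0$.

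Łojasiewicz's inequality [11] states that near any point $\bar x$ one has $\|g(x)\|\ge c|f(x)-f(\bar x)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$. Cover the compact set $\{f=f_\infty\}$ by finitely many such neighborhoods. Since $\delta_k\to0$, we get $\|g_k\|\ge\delta_k$ for large $k$. By convexity and (18),

$$\delta_{k+1}^{1-q}-\delta_k^{1-q}\ge(q-1)\,\delta_k^{-q}(\delta_k-\delta_{k+1})\ge c\,e^{-Y_k}.$$

By (21) and Jensen's inequality, $\sum_{k<K}e^{-Y_k}\ge Ke^{-\Lambda-1}$ for large $K$. Hence $\delta_k=\mathcal O(k^{-1/(q-1)})$, and in particular

$$\delta_k\le k^{-1/q}\qquad\text{for large }k. \tag{23}$$

*Step 3: excluding returns of the gradient.* Fix a rational $\epsilon>0$ and consider the event $\{\limsup\|g_k\|>3\epsilon\}$. Since $\liminf\|g_k\|=0$, on this event the gradient norm passes infinitely often from below $2\epsilon$ to above $3\epsilon$. Each passage has length at least $\epsilon/L$. The sum of $r_{k-1}$ over the indices with $\|g_k\|\ge2\epsilon$ therefore diverges, so infinitely many of these indices satisfy $r_{k-1}\ge k^{-2}$. By (22), the events

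$$\mathcal E_k=\{\|g_k\|\ge2\epsilon,\ \Phi(x_k)\le C_1\log k\}\in\mathcal F_k$$

occur infinitely often.

Fix an integer $l>\nu q^2C_1$, and let

$$\mathcal E_k'=\mathcal E_k\cap\{\xi_i\le2\kappa\ \text{ for }k\le i<k+l\}\in\mathcal F_{k+l}.$$

By Markov's inequality, $\mathbb P(\mathcal E'_k\mid\mathcal F_k)\ge2^{-l}$ on $\mathcal E_k$. The conditional Borel–Cantelli lemma [3, Section 4.3] states that, almost surely, adapted events occur infinitely often whenever their one-step conditional probabilities have an infinite sum. Applying it along each residue class modulo $l$, we find that $\mathcal E_k'$ also occurs infinitely often.

Take a large $k$ for which $\mathcal E'_k$ occurs. By (23) and the first inequality in (18), the lengths $r_k,\dots,r_{k+l-1}$ are so small that $\|g_i\|\ge\epsilon$ for $k\le i<k+l$. The second inequality in (18) then gives $Y_i\ge\frac1q\log k-\mathcal O(1)$ for these $i$. Summing (19) over them yields

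$$\frac lq\log k-\mathcal O(1)\le\nu q\,C_1\log k+2l\lambda\kappa .$$

For large $k$ this contradicts the choice of $l$. Hence $g_k\to0$ almost surely.

If the stationary points in $\Omega$ are nondegenerate, there are finitely many of them, and the distance from $x_k$ to their set tends to zero. Then $H_k^{-1}$ is eventually bounded, so $r_k\le\|s_k\|\to0$. The iterates therefore converge to a single stationary point. ∎

## 6 Examples

The three examples below are in $\mathbb R^2$, with coordinates $(x,y)$. The first two use the following formulas for $f=\gamma(x)y$, valid where $\gamma'\ne0$:

$$s=(\sigma,\ \sigma'y),\qquad g^\top s=(\sigma'-1)f,\qquad\text{where }\sigma=-\gamma/\gamma'. \tag{24}$$

**Example 6.1 (analyticity and boundedness are needed).** Let $\gamma=3+x^2$ and $\Delta\le\frac18$. Start at a point with $0<|x-1|\le\frac18$ and $y>0$. Here

$$\sigma=-\frac{3+x^2}{2x},\qquad\sigma'-1=\frac{3(1-x^2)}{2x^2}.$$

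By (24), as long as $y>0$, each step moves $x$ in the direction of $1$, by at most $\frac18$. So $|x-1|\le\frac18$ is preserved, and almost surely $x\neq1$. On this interval $|\sigma|>1$ and $|\sigma'|<2$. Hence $|t|<\frac18$, and $y$ stays positive. It also stays bounded, because $f$ decreases.

The iterates thus remain in a compact rectangle on which $\partial_yf\ge3$. This $f$ is a polynomial with unbounded level sets. A smooth cutoff that replaces it by $x^2+y^2$ far from the rectangle leaves the iteration unchanged. RLS therefore also fails, with probability one, on a $C^\infty$ function with bounded level sets.

**Example 6.2 (randomization is needed).** This example follows the cycling pattern used by Mascarenhas [12]. Consider the coercive polynomial

$$f=\gamma(x)y+(x^2-1)^4+y^4,\qquad\gamma=45+22x^2-3x^4 .$$

We have $\gamma(\pm1)=64$, $\gamma'(\pm1)=\pm32$ and $\gamma''(\pm1)=8$. The last two terms of $f$ have no derivatives of order at most three at $(\pm1,0)$ other than zero. By (24), the full Newton step exchanges these two points, and its Jacobian at each is $\frac12I$.

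The deviation $e_k$ from this cycle satisfies $e_{k+1}=\frac12e_k+\mathcal O(\|e_k\|^2)$. So $2^ke_k=e_0+\mathcal O(\|e_0\|^2)$ uniformly in $k$. If $|x_0-1|<y_0$ and $y_0$ is small, then $y_k\ge\|e_k\|/2$ for all $k$. The slope is $-96y_k+\mathcal O(y_k^2)$. Up to $\mathcal O(y_k^2)$, the predicted decrease is $48y_k$ and the actual decrease is $32y_k$.

With $u_k\equiv1$, $\Delta>2$ and $\eta<\frac23$, every full step is therefore accepted. From an open set of starting points, $\|g_k\|\to64$.

**Example 6.3 (the result does not extend to LS-ARC).** When $g_k^\top s_k>0$, LS-ARC [1] takes the step size

$$\frac{2}{1-\sqrt{1+4\sigma_k\beta_k^{3/2}\|s_k\|^3/|g_k^\top s_k|}},$$

where the regularization weight $\sigma_k$ and the scale $\beta_k$ are bounded away from zero. When the slope is small and $\|s_k\|$ is of order one, this step size is $\mathcal O(|g_k^\top s_k|^{1/2})$. Consider the coercive polynomial

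$$f=y^2(1-x+x^2-\dots+x^6)^2+x^6=\frac{y^2}{(1+x)^2}+x^6+\mathcal O(x^7).$$

Near $(0,1)$, the level curves of $y^2/(1+x)^2$ are straight lines, so that function has $A\equiv0$. For $f$ this gives $A=-120x^4y^2+\mathcal O(x^5)$. At $(0,1)$ we have $D=-4$, $s=(1,1)$ and $g=(-2,2)$.

Start near $(0,1)$ with $x>0$, and omit the angle test. The slope is positive and of order $x^4$. Each step is thus nearly parallel to $(-1,-1)$ and has length $\mathcal O(x^2)$. The coordinate $x$ decreases and stays positive, and the total path has length $\mathcal O(x_0)$. The iterates stay near the nonstationary point $(0,1)$, however $\beta_k$ is chosen or randomized within its range. Theorem 4.1, by contrast, applies to this function. The difference is that the first trial step of RLS does not shrink with the slope.

## 7 Conclusions

For real analytic functions with bounded level sets, the signed Newton line search needs no angle condition, no Hessian modification and no fallback direction. One linear solve and one random scalar per iteration suffice to reach approximate stationarity almost surely, at an expected cost polynomial in $1/\epsilon$. The reason is Theorem 3.1, which bounds the model error by a multiple of the slope, so that the slope cancels from the acceptance test.

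Several questions remain. We do not know the best exponent in Theorem 4.1, nor whether Assumption 5.1 is needed for the whole gradient sequence to vanish. The guarantees concern first-order stationarity, and their constants depend on the function. The proof also relies on exact Newton directions, and an extension to directions computed by truncated Krylov methods would be useful for large problems.

## References

[1] E. Bergou, Y. Diouane and S. Gratton. A line-search algorithm inspired by the adaptive cubic regularization framework and complexity analysis. arXiv:1805.11588, 2018.

[2] R. H. Byrd, M. Marazzi and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Math. Program.*, 99:127–148, 2004.

[3] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[4] R. Fletcher. *Practical Methods of Optimization*, 2nd edition. Wiley, 1987.

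[5] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 146:185–205, 1997.

[6] S. Gratton, S. Jerad and Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. arXiv:2302.10065, 2023.

[7] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[8] S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik and M. Takáč. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. arXiv:2211.00140, 2022.

[9] E. Huynh and B. Engquist. Convergence of a randomized Newton method in nonconvex optimization. arXiv:2609.10465, 2026.

[10] F. Jarre and Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Math. Program.*, 158:23–34, 2016.

[11] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES notes, 1965.

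[12] W. F. Mascarenhas. On the divergence of line search methods. *Comput. Appl. Math.*, 26:129–169, 2007.

[13] W. F. Mascarenhas. Newton's iterates can converge to non-stationary points. *Math. Program.*, 112:327–334, 2008.

[14] C. W. Royer and S. J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM J. Optim.*, 28:1448–1477, 2018.

[15] H. Sumi. Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. arXiv:1608.05230.

[16] T. T. Truong. New Q-Newton's method meets Backtracking line search: good convergence guarantee, saddle points avoidance, quadratic rate of convergence, and easy implementation. arXiv:2108.10249, 2021.

[17] Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding and J. Zhu. A regularized Newton method for nonconvex optimization with global and local complexity guarantees. arXiv:2502.04799, 2025.
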